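# Searching for informational cores under integrated information: Approximation algorithms and hardness for Gaussian systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated information theory locates the core of a system in the subsystem that loses the most information when cut at its minimum information partition (MIP). Kitazono, Kanai and Oizumi showed that cores can be found in polynomial time when the loss is mutual information. They asked whether their algorithm, HPC, approximates the cores defined by integrated information itself.

Here we answer this question, and determine up to the exponent how well polynomial-time algorithms can do, for Gaussian systems and unnormalized bi-partitions. The answer depends on the condition number $\kappa$ of a standardized covariance matrix. For geometric integrated information and stochastic interaction, we find in $O(N^4)$ operations a subsystem whose integration is within a factor $4\kappa^4$ and $4\kappa^5$, respectively, of the maximum. These factors do not depend on the number of elements $N$. HPC can be off by a factor of order $N$ even when $\kappa$ is close to 1.

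Conversely, for both measures and for the measure based on mismatched decoding, approximating the maximum within $\max(N,\kappa)^{1-\varepsilon}$ is NP-hard. Exact search is NP-hard even when $\kappa\le1+\varepsilon$. For the first two measures, we also show that the MIP can be found exactly with $N^{O(\kappa^2)}$ evaluations and approximated within $2\kappa^2$, whereas approximating it within $\kappa^{1/2-\varepsilon}$ is NP-hard. All the hardness results hold for stationary autoregressive models.

## Author summary

The most integrated part of a network can be found quickly if integration means statistical dependence. The measures developed for the study of consciousness involve influences across time, and they lack the property that made this search fast. For two of these measures and Gaussian signals, we give a fast search with a proven accuracy. The accuracy depends on how close the signals are to being linearly dependent, and not on how many there are. We also prove that, unless P = NP, every fast method must lose accuracy as the signals approach linear dependence.

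## 1 Introduction

Integrated Information Theory (IIT) scores a subsystem by the information lost at its weakest partition, the minimum information partition (MIP). Subsystems with locally maximal scores are called complexes, and are hypothesized to be the seats of consciousness [1, 2]. Finding them involves two nested searches, over partitions and over subsystems, each with exponentially many candidates.

For mutual information, both searches are tractable. Submodularity solves the first [3, 4]. Kitazono, Kanai and Oizumi [5] solved the second with Hierarchical Partitioning for Complex search (HPC), which splits the system recursively at its MIPs. Their proof relies on monotonicity: adding elements to either side of a partition cannot reduce the loss. They noted that monotonicity can fail for stochastic interaction $\Phi_{\rm SI}$ [6], geometric integrated information $\Phi_{\rm G}$ [7], and the mismatched-decoding measure $\Phi^*$ [8]. They left open how well HPC performs for these measures.

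Existing methods for integrated information are heuristic. Queyranne's algorithm finds MIPs accurately in experiments [9], and graph-based approximations have been proposed [10, 11]. HPC has been extended to directed graphs, but with a cut weight as the loss [12]. Aaronson conjectured NP-hardness for a different, normalized measure on discrete systems [13]. We know of no earlier approximation guarantee or hardness theorem for either search under $\Phi_{\rm G}$, $\Phi_{\rm SI}$ or $\Phi^*$.

In this paper, we prove the following for Gaussian systems with $N$ elements and condition number $\kappa$. Here $\varepsilon>0$ is any constant.

| Task | Algorithm ($\Phi_{\rm G}$, $\Phi_{\rm SI}$) | NP-hardness |
|---|---|---|
| Most integrated subsystem, approximate | factor $4\kappa^4$, $4\kappa^5$ (Theorem 8) | factor $\max(N,\kappa)^{1-\varepsilon}$, all three measures (Theorem 14) |
| Most integrated subsystem, exact | | even if $\kappa\le1+\varepsilon$, all three measures (Theorem 13) |
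| MIP | factor $2\kappa^2$, or exact with $N^{O(\kappa^2)}$ evaluations (Theorem 5) | factor $\kappa^{1/2-\varepsilon}$, for $\Phi_{\rm G}$ and $\Phi_{\rm SI}$ (Theorem 15) |

Thus, for $\Phi_{\rm G}$ and $\Phi_{\rm SI}$, the best guarantee expressible in terms of $\kappa$ is a power of $\kappa$ for both searches, unless P = NP. The inapproximability results use systems in which $\kappa$ grows polynomially with $N$.

Several ideas come from other fields. Extracting a highly connected subgraph from a dense graph by repeated cutting goes back to Mader and Matula [14, 15], and has been applied to densest subgraphs in [16]. Our difficulty is that no fixed graph describes the losses, because omitting elements changes the interactions among those that remain. Eigenvalue conditions have been used to control this effect in regression [17]. Hardness results for sparse regression [18, 19] are related to ours, but concern the number of predictors needed for a good fit. Our amplification by repeated copies of a hard instance resembles that for longest paths [20], and Section 3.4 borrows from linear secret sharing.

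Sections 2.1–2.3 set up the problem, and Sections 2.4 and 2.5 give the algorithms. Section 2.6 introduces the systems used for the lower bounds, which are proved in Section 3. Section 4 discusses limitations.

## 2 Methods

### 2.1 Outline of the main concepts

**Condition number.** We remove from each signal the part predicted by its own past. The condition number measures how close the resulting signals and the past signals are to being linearly dependent.

**Regression graph.** Each subsystem has its own graph, obtained by fitting a linear model to that subsystem alone. Its cuts approximate the information losses in that subsystem.

**Pair graph.** A single further graph records the interaction of each pair observed in isolation. It does not describe individual partitions. However, its total weight on a subsystem controls the sum of the losses incurred when that subsystem is taken apart completely. This additive relation replaces monotonicity.

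### 2.2 Information loss functions

Let $V=\{1,\dots,N\}$, $N\ge2$. The past and present states $(X,X')$ are jointly Gaussian, with mean zero and nonsingular covariance. The main example is a stationary autoregressive (AR) model $X'=AX+\text{noise}$. A partition $(L,R)$ of $S\subseteq V$ has two nonempty parts. As in [5], elements outside $S$ are marginalized. Logarithms are natural, and $\|\cdot\|$ is the Euclidean or Frobenius norm.

The three measures are

$$\Phi_{\rm SI}(L;R)=H(X'_L|X_L)+H(X'_R|X_R)-H(X'_S|X_S),$$

$$\Phi_{\rm G}(L;R)=\min_{A_L,A_R}\frac12\log\frac{\det\operatorname{Cov}\big(X'_S-(A_L\oplus A_R)X_S\big)}{\det\operatorname{Cov}(X'_S|X_S)},$$

$$\Phi^*(L;R)=I(X_S;X'_S)-\max_{\beta\ge0}\mathbb E\log\frac{q(X'_S|X_S)^\beta}{\int p(x_S)\,q(X'_S|x_S)^\beta\,dx_S},$$

where $q(x'_S|x_S)=p(x'_L|x_L)\,p(x'_R|x_R)$. The second formula is the Gaussian form of $\Phi_{\rm G}$ from [7].

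A *local transformation* rescales a variable or adds a multiple of $X_i$ to $X'_i$. It leaves $\Phi_{\rm G}$ and $\Phi_{\rm SI}$ unchanged. We scale each $X_i$ to unit variance, and let $Y_i$ be $X'_i-\mathbb E[X'_i|X_i]$ scaled to unit variance. We write

$$\Gamma=\operatorname{Cov}(X,Y)=\begin{pmatrix}\Sigma&D^\top\\ D&\Omega\end{pmatrix},\qquad D_{ii}=0 .$$

Let $\lambda\le1\le\Lambda$ be the extreme eigenvalues of $\Gamma$. The *condition number* of the system is $\kappa=\Lambda/\lambda$. Every marginal or conditional covariance of coordinates of $(X,Y)$ has its eigenvalues in $[\lambda,\Lambda]$.

For example, suppose that an AR model has identity noise covariance and that $A$ has operator norm $a<1$. Then $\kappa\le81/(1-a^2)^2$ for every $N$. Indeed, the covariance of $(X,\text{noise})$ has condition number at most $1/(1-a^2)$. The map from this vector to the unscaled $(X,Y)$ and its inverse have norm at most 3. The unscaled variances lie in $[1,1/(1-a^2)]$.

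We write $\mathrm{TE}_{R\to L}=I(Y_L;X_R|X_L)$. The following order relations are known [7], and we include a proof for completeness.

**Lemma 1.** *For every partition,*

$$\max(\mathrm{TE}_{R\to L},\mathrm{TE}_{L\to R})\le\Phi_{\rm G}\le\Phi_{\rm SI}=\mathrm{TE}_{R\to L}+\mathrm{TE}_{L\to R}+I(Y_L;Y_R|X_S).$$

*Proof.* The equality follows by expanding in entropies. Let $E=\operatorname{Cov}(Y_S|X_S)$ and $F=\operatorname{Cov}(Y_S-(A_L\oplus A_R)X_S)$. Then $F\succeq E$. Schur complements preserve this order, so $\det F/\det E\ge\det F_{LL}/\det E_{LL}$. Together with $F_{LL}\succeq\operatorname{Cov}(Y_L|X_L)$ and symmetry, this gives the first inequality. For the second, take $A_L,A_R$ to be the regression matrices of the two parts and use $\det F\le\det F_{LL}\det F_{RR}$. □

### 2.3 Minimum information partitions and complexes

For a measure $\Phi$, let $\Phi^{\rm MIP}_S$ be the minimum of $\Phi(L;R)$ over partitions of $S$. We set it to zero when $|S|\le1$.

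**Definition 2** ([5])**.** *A subsystem $S$ is a complex if $\Phi^{\rm MIP}_S$ is positive and exceeds the value of every proper superset. It is a main complex if, in addition, no subset has a larger value.*

Our objective is

$$\Phi^{\max}=\max_{S\subseteq V}\Phi_S^{\rm MIP}.$$

When positive, this is the value of the strongest main complex, since an inclusion-maximal maximizer is a main complex.

For the algorithms, we count arithmetic operations given $\Gamma$, $\lambda$ and $\Lambda$. For the hardness results, the input is an AR model with rational coefficients.

### 2.4 Searching for MIPs

In this subsection and the next, $\Phi$ is $\Phi_{\rm G}$ or $\Phi_{\rm SI}$. We put $\theta=0$ for $\Phi_{\rm G}$ and $\theta=1$ for $\Phi_{\rm SI}$.

**Lemma 3.** *Let $Z_1,Z_2,Z_3$ be disjoint subvectors of $(X,Y)$, with $Z_3$ possibly empty. Put $C=\operatorname{Cov}(Z_1,Z_2|Z_3)$ and $\Delta=\operatorname{Cov}(Z_1|Z_3)-\operatorname{Cov}(Z_1|Z_2,Z_3)$. Let $B$ be the coefficient of $Z_2$ in the regression of $Z_1$ on $(Z_2,Z_3)$. Then*

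$$\frac{\operatorname{tr}\Delta}{2\Lambda}\le I(Z_1;Z_2|Z_3)\le\frac{\operatorname{tr}\Delta}{2\lambda},$$

$$\lambda\|B\|^2\le\operatorname{tr}\Delta\le\Lambda\|B\|^2,\qquad \frac{\|C\|^2}{\Lambda}\le\operatorname{tr}\Delta\le\frac{\|C\|^2}{\lambda}.$$

*Proof.* Let $E=\operatorname{Cov}(Z_1|Z_2,Z_3)$. Concavity of $\log\det$ gives

$$\operatorname{tr}\big((E+\Delta)^{-1}\Delta\big)\le\log\det(E+\Delta)-\log\det E\le\operatorname{tr}(E^{-1}\Delta),\tag{1}$$

which proves the first claim. The others follow from $\Delta=BPB^\top=CP^{-1}C^\top$, where $P=\operatorname{Cov}(Z_2|Z_3)$. □

A set subscript on a square matrix denotes a principal submatrix. Let $B^S=D_S\Sigma_S^{-1}$ and $E^S=\operatorname{Cov}(Y_S|X_S)$. The *regression graph* of $S$ has edge weights

$$u^S_{ij}=(B^S_{ij})^2+(B^S_{ji})^2+\frac{\theta\,(E^S_{ij})^2}{\lambda\Lambda}\qquad(i\ne j).$$

Let $u^S(L,R)$ be the weight of the cut $(L,R)$, and let $c_S$ be the minimum cut weight. We also define

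$$Q(S)=|S|-\operatorname{tr}E^S=\operatorname{tr}(D_S\Sigma_S^{-1}D_S^\top).$$

**Proposition 4.** *For every partition $(L,R)$ of $S$,*

$$Q(S)-Q(L)-Q(R)\le\Lambda\,u^S(L,R),\tag{2}$$

$$\frac{1+\theta}{4\kappa}\,u^S(L,R)\le\Phi(L;R)\le\frac\kappa2\,u^S(L,R).\tag{3}$$

*Proof.* Apply Lemma 3 to $(Y_L,X_R,X_L)$ and to $(Y_R,X_L,X_R)$. The regression coefficients are $B^S_{LR}$ and $B^S_{RL}$. The two traces sum to $Q(S)-Q(L)-Q(R)$, which gives Eq (2).

The same lemma shows that $\mathrm{TE}_{R\to L}$, $\mathrm{TE}_{L\to R}$ and $I(Y_L;Y_R|X_S)$ lie between $1/(2\kappa)$ and $\kappa/2$ times $\|B^S_{LR}\|^2$, $\|B^S_{RL}\|^2$ and $\|E^S_{LR}\|^2/(\lambda\Lambda)$, respectively. With Lemma 1, this proves Eq (3) for $\Phi_{\rm SI}$ and the lower bound for $\Phi_{\rm G}$.

For the remaining bound, let $F=\operatorname{Cov}(Y_S-(B^L\oplus B^R)X_S)$. The matrix $F-E^S$ is positive semidefinite, with trace $Q(S)-Q(L)-Q(R)$. By Eq (1), $\Phi_{\rm G}$ is at most this trace divided by $2\lambda$. Now apply Eq (2). □

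**Theorem 5.** *For $\Phi_{\rm G}$ or $\Phi_{\rm SI}$ and any subsystem $S$ of a Gaussian system with $|S|\ge2$, a partition with loss at most $2\kappa^2\Phi^{\rm MIP}_S$ can be found in $O(N^3)$ operations. An exact MIP can be found with $N^{O(\kappa^2)}$ operations and evaluations of $\Phi$.*

*Proof.* A minimum cut of the regression graph can be found in $O(N^3)$ operations [21]. By Eq (3), its loss is at most $\kappa c_S/2\le2\kappa^2\Phi^{\rm MIP}_S$. If $c_S=0$, it is an MIP.

Otherwise, Eq (3) shows that every MIP has cut weight at most $2\kappa^2c_S$. In a connected weighted graph, the cuts within a factor $\alpha\ge1$ of the minimum can be listed in $N^{O(\alpha)}$ operations [22, 23]. We take $\alpha=2\kappa^2$ and evaluate $\Phi$ on each. □

### 2.5 Searching for the most integrated subsystem

#### 2.5.1 Auxiliary theorems

The *pair graph* on $V$ has weights $w_{ij}=D_{ij}^2+D_{ji}^2+\theta\,\Omega_{ij}^2$. Since $D$ has zero diagonal, the total weight inside $S$ is

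$$w(S)=\|D_S\|^2+\theta\sum_{i<j\in S}\Omega_{ij}^2 .$$

Let $\rho=\max_{|S|\ge2}w(S)/|S|$. We first show that this density bounds the integration of every subsystem.

**Proposition 6.** $\Phi^{\max}\le(1+\theta)\kappa\rho/\lambda^2$.

*Proof.* Fix $S$ with $|S|\ge2$. All sums below are over pairs $i<j$ in $S$. We claim that

$$\sum u^S_{ij}\le(1+\theta)\,w(S)/\lambda^2.\tag{4}$$

We have $\|B^S\|^2\le\|D_S\|^2/\lambda^2$, which proves the claim for $\theta=0$.

For $\theta=1$, write $E^S=\Omega_S-P$, where $P=D_S\Sigma_S^{-1}D_S^\top$. Since $0\preceq P\preceq\Lambda I$, we have $\|P\|^2\le\Lambda\operatorname{tr}P\le\kappa\|D_S\|^2$. Hence

$$\frac{\sum(E^S_{ij})^2}{\lambda\Lambda}\le\frac{2\sum\Omega_{ij}^2+\|P\|^2}{\lambda\Lambda}\le\frac{2\sum\Omega_{ij}^2+\|D_S\|^2}{\lambda^2}.$$

Adding the bound on $\|B^S\|^2$ gives Eq (4).

Some element has weighted degree at most $2\sum u^S_{ij}/|S|$ in the regression graph. We separate it from the rest of $S$ and apply Eq (3). □

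A *complete splitting* of $S$ partitions it recursively into single elements. It consists of $|S|-1$ steps. The next proposition shows that a dense subsystem cannot be split completely by cheap steps.

**Proposition 7.** *Every complete splitting of $S$, $|S|\ge2$, has a step that divides some $T$ into $(L,R)$ with*

$$u^T(L,R)\ge\frac{w(S)}{\kappa^\theta\Lambda^2|S|}.$$

*Proof.* Suppose $\theta=0$. Since $Q$ vanishes on single elements, the quantities $Q(T)-Q(L)-Q(R)$ sum over the steps to $Q(S)\ge w(S)/\Lambda$. By Eq (2), the cut weights sum to at least $w(S)/\Lambda^2$.

Suppose $\theta=1$. Define

$$\Psi(S)=\sum_{i\in S}H(Y_i|X_i)-H(Y_S|X_S).$$

This vanishes on single elements and satisfies

$$\Phi_{\rm SI}(L;R)=\Psi(L\cup R)-\Psi(L)-\Psi(R).\tag{5}$$

Thus the losses sum over the steps to $\Psi(S)$. Since $Y_i$ is independent of $X_i$, the chain rule and Lemma 3 give

$$\Psi(S)=I(Y_S;X_S)+\sum_{i\in S}I\big(Y_i;(Y_j)_{j\in S,\,j<i}\big)\ge\frac{w(S)}{2\Lambda^2}.$$

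By Eq (3), the cut weights sum to at least $w(S)/(\kappa\Lambda^2)$. In both cases there are fewer than $|S|$ steps. □

#### 2.5.2 Hierarchical partitioning from the densest subsystem

**Algorithm 1**

1. Find $S^\star$, with at least two elements, that maximizes $w(S)/|S|$.
2. Split $S^\star$ completely. At each step, compute the regression graph of the current subsystem $T$ and divide $T$ at a minimum cut of that graph.
3. Among the subsystems divided in step 2, return one with the largest $c_T$.

**Theorem 8.** *For every Gaussian system, the output $T$ of Algorithm 1 satisfies*

$$\Phi^{\rm MIP}_T\ge\frac{\Phi^{\max}}{4\kappa^4}\ \text{ for }\Phi_{\rm G},\qquad\Phi^{\rm MIP}_T\ge\frac{\Phi^{\max}}{4\kappa^5}\ \text{ for }\Phi_{\rm SI}.$$

*Proof.* Propositions 4, 7 and 6, in that order, give

$$\Phi_T^{\rm MIP}\ge\frac{(1+\theta)c_T}{4\kappa}\ge\frac{(1+\theta)\rho}{4\kappa^{1+\theta}\Lambda^2}\ge\frac{\Phi^{\max}}{4\kappa^{4+\theta}}.\qquad\square$$

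Later versions of IIT select disjoint cores, each excluding the weaker subsystems that overlap it [2]. We obtain an approximate version of this selection.

**Corollary 9.** *Run Algorithm 1, remove its output, and repeat until fewer than two elements remain. Every $S$ with $|S|\ge2$ intersects an output $T$ with $\Phi_T^{\rm MIP}\ge\Phi_S^{\rm MIP}/(4\kappa^{4+\theta})$.*

*Proof.* Take the first output that intersects $S$. All of $S$ was present in that run, and the eigenvalue bounds $\lambda,\Lambda$ remain valid when elements are removed. Apply Theorem 8. □

#### 2.5.3 Time complexity

Step 1 is a weighted densest subgraph problem, which parametric maximum flow solves in $O(N^3)$ operations [24]. Step 2 makes fewer than $N$ splits, each requiring one regression and one minimum cut. The total is $O(N^4)$ operations, and $\Phi$ itself is never evaluated.

### 2.6 Two-layer systems

A *two-layer system* has a set $U$ of sources and a set $W$ of targets. It is specified by a positive definite $G$, a matrix $M$ and a positive diagonal $\Theta$. The vectors

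$$X_U\sim\mathcal N(0,G),\quad X'_U\sim\mathcal N(0,I),\quad X_W\sim\mathcal N(0,\Theta),\quad\xi_W\sim\mathcal N(0,\Theta)$$

are independent, and $X'_W=MX_U+\xi_W$. Such a system need not be stationary, but a stationary one can imitate it.

**Lemma 10.** *Given a rational two-layer system and $0<\zeta<1$, one can construct a stable AR model with diagonal noise covariance, in time polynomial in the input size and $\log(1/\zeta)$, with the following properties. In its stationary distribution, $\kappa$ is at most $1+\zeta$ times its original value. On every partition of every subsystem, $\Phi_{\rm G}$ and $\Phi_{\rm SI}$ are within $\zeta$ of their original values.*

The proof is in S1 Text.

Most of our examples have one target $y$. We specify them by $G$ and $b=\operatorname{Cov}(X_U,X'_y)$, with $\operatorname{Var}X'_y=1$. The variance explained by $T\subseteq U$ is

$$f(T)=b_T^\top G_T^{-1}b_T=\max_{0\ne c,\ \operatorname{supp}c\subseteq T}\frac{(b^\top c)^2}{c^\top Gc},\qquad f(\emptyset)=0.\tag{6}$$

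For $T\neq\emptyset$, put $p=G_T^{-1}b_T$. By block inversion, the smallest contribution of a source in $T$ is

$$\mu(T):=\min_{j\in T}\big[f(T)-f(T\setminus\{j\})\big]=\min_{j\in T}\frac{p_j^2}{(G_T^{-1})_{jj}}.\tag{7}$$

**Lemma 11.** *Consider a one-target system with $f(U)\le1/2$. All three measures vanish on subsystems without $y$. For nonempty $T\subseteq U$, all three satisfy*

$$\Phi^{\rm MIP}_{T\cup\{y\}}=\frac12\log\Big(1+\frac{\mu(T)}{1-f(T)}\Big)\in\Big[\frac{\mu(T)}4,\ \mu(T)\Big].\tag{8}$$

*If $\kappa_U$ is the condition number of the correlation matrix of $X_U$, then*

$$\kappa\le\kappa_U\,\frac{1+\sqrt{f(U)}}{1-\sqrt{f(U)}}.\tag{9}$$

*The statements about $\Phi^*$ and $\kappa$ also hold for the stationary AR model in which $X'_U$ is fresh noise with covariance $G$ and $X'_y=MX_U+\xi_y$.*

*Proof.* Since $X'_U$ is independent noise, subsystems without $y$ have zero loss. Consider a partition of $T\cup\{y\}$ in which the sources on the side of $y$ form $T_1\subsetneq T$. Only one term in the formula for $\Phi_{\rm SI}$ in Lemma 1 can be nonzero. Hence

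$$\Phi_{\rm G}=\Phi_{\rm SI}=I(X'_y;X_T)-I(X'_y;X_{T_1})=\frac12\log\frac{1-f(T_1)}{1-f(T)}.$$

In the definition of $\Phi^*$, all factors of $q$ cancel except $p(x'_y|x_{T_1})$. The expectation then equals $I(X'_y;X_{T_1})$ minus an average Kullback–Leibler divergence, which vanishes at $\beta=1$. So $\Phi^*$ has the same value. Since $f$ is nondecreasing, the minimum over $T_1$ omits a single source. This gives Eq (8).

The canonical correlation between $X_U$ and $X'_y$ is $\sqrt{f(U)}$. Their joint covariance therefore lies between $1-\sqrt{f(U)}$ and $1+\sqrt{f(U)}$ times its block-diagonal part, which gives Eq (9).

In the stated AR model, $X'_U$, $X_y$ and $(X_U,X'_y)$ are still independent, and $X'_U$ has the same correlation matrix as $X_U$. The arguments for $\Phi^*$ and $\kappa$ are unchanged. □

By the *stationary version* of a system, we mean the model of Lemma 10 for $\Phi_{\rm G}$ and $\Phi_{\rm SI}$, and the model of Lemma 11 for $\Phi^*$.

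## 3 Results

We first examine HPC on a simple example, and then prove lower bounds for all polynomial-time algorithms. Throughout, $0<\varepsilon<1/2$ is a fixed constant.

### 3.1 A simple example

The candidates of HPC are the subsystems divided when $V$ is split completely at exact MIPs.

**Proposition 12.** *For each of the three measures, there are arbitrarily large stationary Gaussian AR models with $\kappa\le1+\varepsilon$ in which every candidate of HPC has $\Phi^{\rm MIP}=O(\Phi^{\max}/N)$. For $\Phi_{\rm SI}$ this order is the worst possible: some candidate always has $\Phi^{\rm MIP}\ge\Phi^{\max}/(N-1)$.*

*Proof.* Fix a small rational $a>0$, and let $n$ be a perfect square. Take independent standard sources $X_1,\dots,X_n$, and put $Z=n^{-1/2}\sum_{j=1}^nX_j$. Let one more source $X_0$ and the target state $X'_y$ each equal $aZ$ plus independent noise, with total variance 1. By Eq (9), $\kappa\le(1+a)^2/(1-a)^2$.

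The regression of $X'_y$ on all sources has a zero coefficient only at source 0. Hence the unique MIP of $V$ separates source 0, with zero loss. By Eq (8), every later candidate has $\Phi^{\rm MIP}\le a^2/n$. However, the pair $\{0,y\}$ has $\Phi^{\rm MIP}=-\frac12\log(1-a^4)\ge a^4/2$. For small $\zeta$, the stationary version has the same first split and the same order of gap.

For the last claim, Eq (5) and $\Phi_{\rm SI}\ge0$ show that $\Psi$ is nonnegative and nondecreasing. Hence $\Phi^{\max}\le\Psi(V)$. The values of the $N-1$ candidates sum to $\Psi(V)$. □

HPC discards source 0 because it is redundant in the whole system, although it is valuable once the other sources are omitted. In this two-layer system, $\{0,y\}$ is the densest subsystem of the pair graph when $n>2/a^2$, so Algorithm 1 returns it.

### 3.2 Exact search in nearly independent systems

**Theorem 13.** *For each of the three measures, finding a subsystem that attains $\Phi^{\max}$ is NP-hard for stationary Gaussian AR models with $\kappa\le1+\varepsilon$. For arbitrarily large $N$, such models can have at least $3^{(N-1)/3}$ mutually overlapping main complexes.*

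*Proof.* Take a graph on $n$ vertices, with $n$ large, and use its vertices as the sources of a one-target system. Let $J$ have zero diagonal, with $J_{jk}=1$ for edges and $J_{jk}=-n$ for non-edges. Put

$$\eta=n^{-5},\qquad G=I-\eta J,\qquad b=\eta\mathbf 1 .$$

The absolute row sums of $J$ are at most $n^2$. Hence $f(U)=O(n\eta^2)$ and $\kappa=1+O(n^{-3})$.

For nonempty $T$, let $d_j=\sum_{k\in T}J_{jk}$ and $d(T)=\min_{j\in T}d_j$. The Neumann series gives $p_j=\eta(1+\eta d_j+O(\eta^2n^4))$ and $(G_T^{-1})_{jj}=1+O(\eta^2n^4)$. By Eqs (7) and (8), uniformly in $T$,

$$\Phi^{\rm MIP}_{T\cup\{y\}}=\tfrac12\eta^2+\eta^3\big(d(T)+O(1/n)\big).$$

This remains true in the stationary version with $\zeta=\eta^4$, where subsystems without $y$ have value at most $\zeta$.

If $T$ is a clique, then $d(T)=|T|-1$. Otherwise $d(T)\le-2$. So every maximizer consists of $y$ and a maximum clique, which is NP-hard to find.

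Every inclusion-maximal clique, together with $y$, is a main complex. The complete multipartite graph with parts of size three has $3^{n/3}$ such cliques [25]. □

Thus the nested hierarchy of complexes established in [5] for mutual information fails for integrated information, even under arbitrarily weak coupling.

### 3.3 Limits of approximate search for cores

**Theorem 14.** *For each of the three measures, it is NP-hard to approximate $\Phi^{\max}$ within a factor $\max(N,\kappa)^{1-\varepsilon}$ in stationary Gaussian AR models, or to find a subsystem whose value is within that factor. For $\Phi_{\rm G}$ and $\Phi_{\rm SI}$, this holds even with diagonal noise covariance.*

We place a copy of a Boolean formula on each edge of a tree. If the formula is satisfiable, a suitable choice of sources passes a signal through the whole tree, and every chosen source is indispensable. Otherwise, every choice attenuates the signal at every edge.

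*Proof.* **Construction.** Take a 3-CNF formula with $n$ variables and $m$ clauses. Put $s=3n+4m+1$ and $h=2m\lceil k\log_2s\rceil$, where $k$ is a constant chosen below.

Form a rooted tree of height $h$. A node at depth $d<h$ has two children if $2m$ divides $d$, and one child otherwise. Let $\tau$ be the number of nodes, and let $\pi(t)$ be the parent of $t$.

We name each source by the corresponding coordinate of a vector $c\in\mathbb R^U$. Every node $t$ has a coordinate $z_t$. Every non-root node also has a coordinate $x_{t,v}$ for each variable $v$ and a coordinate $o_{t,C}$ for each clause $C$. Its *links* $\ell_{t,e}$ are the following linear forms:

- $x_{t,v}-z_{\pi(t)}$ and $x_{t,v}+z_{\pi(t)}$, for each variable $v$;
- $o_{t,C}-x_{t,v}$ for each positive literal $v$ of $C$, and $o_{t,C}+x_{t,v}$ for each negative literal $\neg v$ of $C$.

Each link has a further slack coordinate $\sigma_{t,e}$. A non-root node thus has $s$ coordinates, and $s^k\le|U|\le\tau s=s^{O(k)}$.

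Let $\bar o_t=m^{-1}\sum_Co_{t,C}$. The *residuals* of a non-root node $t$ are the forms $\ell_{t,e}-\sigma_{t,e}$ and $z_t-\bar o_t$. Let $r(c)$ be the vector of all residuals. We define a one-target system by

$$c^\top Gc=\|c\|^2+K\|r(c)\|^2,\qquad b^\top c=\frac1\tau\sum_tz_t,\qquad K=200h^2s|U| .$$

Since $G\succeq I$, we have $f(U)\le\|b\|^2=1/\tau\le1/2$.

**Satisfiable formulas.** Let $\alpha\in\{\pm1\}^n$ be a satisfying assignment. Define $c^\star$ by setting $z_t=o_{t,C}=1$ and $x_{t,v}=\alpha_v$, and giving each slack the value of its link. Then $r(c^\star)=0$, and the entries of $c^\star$ lie in $\{0,\pm1,\pm2\}$. Let $T$ be its support. By Eq (6),

$$f(T)\ge\frac1{4|U|}.$$

Fix $j\in T$, and let $c$ be supported in $T\setminus\{j\}$. Put $\delta=\sqrt s\,\|r(c)\|$. At each node, the absolute values of the residuals sum to at most $\delta$.

The slack of the link $x_{t,v}-\alpha_vz_{\pi(t)}$ is outside $T$. So is the slack of each link from a clause to a true literal. These links therefore equal their residuals at $c$. By the triangle inequality,

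$$|x_{t,v}-\alpha_vz_{\pi(t)}|\le\delta,\qquad|o_{t,C}-z_{\pi(t)}|\le\delta,\qquad|z_t-z_{\pi(t)}|\le\delta .$$

A slack differs from its link by at most $\delta$. Hence every coordinate $i$ of a non-root node $t$ satisfies $|c_i-c^\star_iz_{\pi(t)}|\le3\delta$.

Since $c_j=0$ and $|c_j^\star|\ge1$, some node has $|z_t|\le3\delta$. This also holds if $j$ is the root coordinate. Any two nodes are at most $2h$ edges apart, so $|z_t|\le5h\delta$ at every node. Consequently $(b^\top c)^2\le25h^2s\|r(c)\|^2$, and

$$f(T\setminus\{j\})\le\frac{25h^2s}K=\frac1{8|U|}.$$

Thus $\mu(T)\ge1/(8|U|)$. By Eq (8) and $|U|\le\tau s$,

$$\Phi^{\max}\ge\frac1{32|U|}\ge\frac{|U|}{32s^2\tau^2}.\tag{10}$$

**Unsatisfiable formulas.** Let $T\subseteq U$ be any nonempty set. Now let $c$ be a centered Gaussian vector with covariance $G_T^{-1}$ on $T$, equal to zero elsewhere. Then $f(T)=\operatorname{Var}(b^\top c)$.

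The coordinates in the subtree of $t$ interact with the remaining coordinates only through $z_{\pi(t)}$. Generating $c$ from the root downward therefore gives

$$z_t=\gamma_tz_{\pi(t)}+\epsilon_t .$$

The $\epsilon_t$ are independent, $\epsilon_{\rm root}=z_{\rm root}$, and $\operatorname{Var}\epsilon_t\le\operatorname{Var}z_t$. The gain $\gamma_t$ is the value of $z_t$ at the minimizer of the subtree's terms in $c^\top Gc$, when $z_{\pi(t)}=1$ and the subtree's coordinates outside $T$ are held at zero. We claim that

$$|\gamma_t|\le1-1/m.\tag{11}$$

If $z_t\notin T$, then $\gamma_t=0$. Otherwise we minimize in stages, dropping the index $t$ from $x$, $o$ and $\ell$.

1. Minimizing over the coordinates of the proper descendants of $t$ leaves a nonnegative multiple of $z_t^2$.
2. Minimizing over $z_t$ gives $|z_t|\le|\bar o|$ and leaves $\nu\bar o^2$ for some $\nu>0$.
3. Minimizing over the slack of link $e$ leaves $k_e\ell_e^2$. Here $k_e=K/(K+1)$ if the slack is in $T$, and $k_e=K$ otherwise.

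What remains is $F(x,o)+\nu\bar o^2$, where $F=\|x\|^2+\|o\|^2+\sum_ek_e\ell_e^2$. Adding the penalty $\nu\bar o^2$ cannot increase $|\bar o|$ at the minimizer. It therefore suffices to bound $|\bar o|$ at the unique minimizer of $F$.

Clipping all coordinates to $[-1,1]$ does not increase $F$, so this minimizer has $|o_C|\le1$. By stationarity, each $o_C$ is either zero or a nonnegative combination of the values $\pm x_v$ of its literals.

The assignment that makes $v$ true exactly when $x_v>0$ falsifies some clause. All literal values in that clause are nonpositive, so it has $o_C\le0$. Applying the same reasoning to $-x$ gives a clause with $o_C\ge0$. Hence $|\bar o|\le1-1/m$, which proves Eq (11).

A node has at most $2^{1+d/(2m)}$ descendants at distance $d$. The coefficient of each $\epsilon_t$ in the sum of all the $z$-coordinates is therefore at most, in absolute value,

$$\sum_{d\ge0}2^{1+d/(2m)}e^{-d/m}\le2\sum_{d\ge0}e^{-d/(2m)}\le6m .$$

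It follows that

$$f(T)\le\frac{36m^2}{\tau^2}\sum_t\operatorname{Var}z_t\le\frac{3s^2}{\tau^2}\operatorname{tr}G_T^{-1}.$$

Since $G\succeq I$, we have $\|p\|^2\le p^\top G_Tp=f(T)$. Eq (7) then gives $\mu(T)\le\|p\|^2/\operatorname{tr}G_T^{-1}\le3s^2/\tau^2$. As $T$ was arbitrary,

$$\Phi^{\max}\le\frac{3s^2}{\tau^2}.\tag{12}$$

**Size of the gap.** Eqs (10) and (12) differ by a factor $\Omega(N/s^4)$. This gap persists in the stationary version with $\zeta=\tau^{-2}$.

Each row of $G$ has $O(s)$ nonzero entries, each diagonal entry is $O(Ks)$, and $G\succeq I$. The correlation matrix of $X_U$ thus has eigenvalues between $\Omega(1/(Ks))$ and $O(s)$. By Eq (9), $\kappa=O(Ks^2)=O(Ns^6)$.

Since $s\le N^{1/k}$, the gap is $\Omega(N^{1-4/k})$, while $\max(N,\kappa)=O(N^{1+6/k})$. For a large enough constant $k$, the gap exceeds $\max(N,\kappa)^{1-\varepsilon}$ on all sufficiently large formulas. An approximate value therefore decides satisfiability. So does an approximately optimal subsystem, because we can compute its $\mu(T)$. □

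In these systems, Eq (8) gives $\Phi^{\rm MIP}$ of every subsystem to within $\zeta$. The difficulty lies in the search over subsystems, which is exactly the search that HPC solves for mutual information.

For $\Phi_{\rm SI}$, the exponent of $N$ in Theorem 14 is optimal for approximating the value. By the proof of Proposition 12, the easily computed number $\Psi(V)$ is within a factor $N-1$ of $\Phi^{\max}$.

### 3.4 Limits of approximate search for MIPs

**Theorem 15.** *For $\Phi_{\rm G}$ and $\Phi_{\rm SI}$, it is NP-hard to approximate $\Phi^{\rm MIP}_V$ within a factor $\kappa^{1/2-\varepsilon}$, even for stationary Gaussian AR models with diagonal noise covariance.*

*Proof.* **Construction.** Given a 3-CNF formula, we build a two-layer system with $\Theta=I$. It has one *group* of elements for each literal, and two more groups $\top$ and $\bot$. Groups hold *keys*, which are independent standard Gaussians $Z_k$:

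- each group holds a private key;
- $\top$ and $\bot$ hold one common key;
- each clause has a key, held by its literals;
- each variable has a key, held by its two literals.

Let $0<\delta<1$. Group $g$ contains a source $X_{g,k}=Z_k+\delta\xi_{g,k}$ for each key that it holds, and a source $X_g=\sum_kX_{g,k}+\delta^2\xi_g$. The $\xi$'s are further independent standard Gaussians. The group also contains a target whose *signal*, that is, its coordinate of $MX_U$, is $\xi_g=\delta^{-2}(X_g-\sum_kX_{g,k})$.

The remaining targets are *tests*. Each test has a list of keys, and its signal is the sum of one fixed source $X_{g,k}$ for each listed key $k$. There are three kinds:

- for each literal, a test lists its private key and the common key;
- one test lists the private key of $\top$ and all clause keys;
- one test lists the private key of $\bot$ and all variable keys.

For a partition of $V$, let $e_i$ be the variance of the signal of target $i$ given the sources on its side. The coordinates of $X'$ are independent given $X$. Hence Lemma 1 and subadditivity of entropy give

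$$\tfrac12\log\big(1+\max_ie_i\big)\le\Phi_{\rm G}\le\Phi_{\rm SI}\le\tfrac12\sum_ie_i.\tag{13}$$

**Satisfiable formulas.** Put $\top$ and the true literals on one side, and $\bot$ and the false literals on the other. Put each test with the group whose private key it lists.

Each group target then has $e_i=0$. Each test has a holder of every listed key on its side, so $e_i\le2N\delta^2$. Thus $\Phi_V^{\rm MIP}\le N^2\delta^2$.

**Unsatisfiable formulas.** Suppose some partition has $e_i<1/2$ for all $i$. The target of group $g$ must be with $X_g$, since otherwise $e_i=1$. It must also be with every $X_{g,k}$. Otherwise, even given all the other underlying Gaussians, its side reveals only $\xi_{g,k}+\delta\xi_g$, and so $e_i\ge1/(1+\delta^2)>1/2$. Hence no group is divided.

Each test must have a holder of every listed key on its side, since otherwise $e_i\ge1$. If $\top$ and $\bot$ were together, the literal tests would force all groups onto their side. All tests would follow, leaving the other side empty. So $\top$ and $\bot$ are separated.

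The last two tests now show that every clause has a literal with $\top$, and that every variable has a literal with $\bot$. The literals with $\top$ are therefore consistent and satisfy the formula, a contradiction. By Eq (13), $\Phi^{\rm MIP}_V\ge\frac12\log\frac32$.

**Size of the gap.** All variances lie between 1 and $N^{O(1)}$. The independent terms $\xi_{g,k}$ and $\xi_g$ give $G\succeq\delta^4N^{-O(1)}I$, and $\|M\|\le\delta^{-2}N^{O(1)}$. For any vectors $a,a'$,

$$\operatorname{Var}(a^\top X_U+a'^\top X'_W)=\|a'\|^2+(a+M^\top a')^\top G(a+M^\top a')\ge\frac{\delta^4}{N^{O(1)}}\big(\|a\|^2+\|a'\|^2\big).$$

Hence $\kappa\le\delta^{-4}N^{O(1)}$. In the stationary version with $\zeta=\delta^2$, the gap is $\Omega(\delta^{-2}N^{-2})$. Taking $\delta=N^{-k}$ for a large constant $k$ makes it exceed $\kappa^{1/2-\varepsilon}$. □

## 4 Discussion

We have shown that a search for informational cores can have a provable accuracy without monotonicity. For $\Phi_{\rm G}$ and $\Phi_{\rm SI}$ in Gaussian systems of bounded condition number, the MIP can be found exactly with polynomially many evaluations. In the same systems, the maximal integration can be attained up to a constant factor. Hierarchical partitioning remains useful here, provided that it starts from the densest subsystem of the pair graph.

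Unless P = NP, neither qualification of the second result can be dropped. Exact search is hard arbitrarily close to independence, and the approximation factor must grow as a power of the condition number.

The results have several limitations. Theorem 8 guarantees the value of the returned subsystem, which need not itself be a complex or overlap the strongest one. The guarantee can be weak for strongly correlated recordings, and we have not tested the algorithm on data. We have treated observational measures with unnormalized bi-partitions, as in [5], and make no claim about the perturbational measures of later versions of IIT.

Two questions remain open. The first is the optimal exponent of $\kappa$ for the most integrated subsystem. Unless P = NP, it lies between 1 and 4 for $\Phi_{\rm G}$ and between 1 and 5 for $\Phi_{\rm SI}$. The second is whether a guarantee independent of $N$ exists for $\Phi^*$, for which we have proved only lower bounds.

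## Supporting information

**S1 Text. Proof of Lemma 10.**

Let $\eta>0$ be small, and put $\gamma=\eta^2/2$ and $F=I-\gamma G^{-1}$. Consider the AR model

$$X'_U=FX_U+\eta\,\xi_U,\qquad X'_W=-(1-\gamma)X_W+\eta\,(MX_U+\xi_W),$$

with independent noise $\xi_U\sim\mathcal N(0,I)$ and $\xi_W\sim\mathcal N(0,\Theta)$. Its connectivity matrix is block triangular, with eigenvalues in $(-1,1)$ for small $\eta$.

Let $C$ be the stationary covariance of $X$. Solving the Lyapunov equation block by block gives

$$C_{UU}=\eta^2(I-F^2)^{-1}=G+O(\eta^2),$$

$$C_{UW}=\eta\,\big(I+(1-\gamma)F\big)^{-1}FC_{UU}M^\top=\tfrac\eta2GM^\top+O(\eta^3),$$

$$\big(1-\tfrac\gamma2\big)C_{WW}=\Theta+MC_{UU}M^\top-\frac{1-\gamma}\eta\big(MC_{UW}+C_{WU}M^\top\big)=\Theta+O(\eta^2).$$

Local transformations replace the present states by

$$\frac{X'_U-X_U}\eta=\xi_U-\frac\eta2G^{-1}X_U,\qquad\frac{X'_W+(1-\gamma)X_W}\eta=MX_U+\xi_W .$$

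They do not change $\Phi_{\rm G}$, $\Phi_{\rm SI}$ or $\kappa$. The resulting joint covariance differs from that of the two-layer system by $O(\eta)$.

The implied constants, and the norms of the two-layer covariance and its inverse, are at most exponential in a polynomial of the input size. For any $\zeta'>0$, we can therefore choose $\eta$ so that the new covariance lies between $1-\zeta'$ and $1+\zeta'$ times the old one. The number of bits in $\eta$ is polynomial in the input size and $\log(1/\zeta')$.

Linear images and Schur complements inherit these inequalities. Every log-determinant in the definitions of $\Phi_{\rm G}$ and $\Phi_{\rm SI}$ therefore changes by $O(N\zeta')$, uniformly in the partition and in $A_L,A_R$. The entries of $\Gamma$, and hence $\kappa$, change by at most $\zeta'$ times a constant of the same exponential size. Choosing $\zeta'$ small enough proves the lemma. □

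## References

1. Balduzzi D, Tononi G. Integrated information in discrete dynamical systems: motivation and theoretical framework. PLoS Comput Biol. 2008;4(6):e1000091.
2. Oizumi M, Albantakis L, Tononi G. From the phenomenology to the mechanisms of consciousness: integrated information theory 3.0. PLoS Comput Biol. 2014;10(5):e1003588.
3. Queyranne M. Minimizing symmetric submodular functions. Math Program. 1998;82:3–12.
4. Hidaka S, Oizumi M. Fast and exact search for the partition with minimal information loss. PLoS One. 2018;13(9):e0201126.
5. Kitazono J, Kanai R, Oizumi M. Efficient search for informational cores in complex systems: Application to brain networks. Neural Netw. 2020;132:232–244.
6. Ay N. Information geometry on complexity and stochastic interaction. Entropy. 2015;17(4):2432–2458.
7. Oizumi M, Tsuchiya N, Amari S. Unified framework for information integration based on information geometry. Proc Natl Acad Sci USA. 2016;113(51):14817–14822.
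8. Oizumi M, Amari S, Yanagawa T, Fujii N, Tsuchiya N. Measuring integrated information from the decoding perspective. PLoS Comput Biol. 2016;12(1):e1004654.
9. Kitazono J, Kanai R, Oizumi M. Efficient algorithms for searching the minimum information partition in integrated information theory. Entropy. 2018;20(3):173.
10. Tegmark M. Improved measures of integrated information. PLoS Comput Biol. 2016;12(11):e1005123.
11. Toker D, Sommer FT. Information integration in large brain networks. PLoS Comput Biol. 2019;15(2):e1006807.
12. Kitazono J, Aoki Y, Oizumi M. Bidirectionally connected cores in a mouse connectome: towards extracting the brain subnetworks essential for consciousness. Cereb Cortex. 2023;33(4):1383–1402.
13. Aaronson S. Why I am not an integrated information theorist (or, the unconscious expander). Shtetl-Optimized [blog]. 2014.
14. Mader W. Existenz n-fach zusammenhängender Teilgraphen in Graphen genügend großer Kantendichte. Abh Math Semin Univ Hambg. 1972;37:86–97.
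15. Matula DW. k-components, clusters, and slicings in graphs. SIAM J Appl Math. 1972;22(3):459–480.
16. Bonchi F, García-Soriano D, Miyauchi A, Tsourakakis CE. Finding densest k-connected subgraphs. arXiv:2007.01533. 2020.
17. Das A, Kempe D. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. In: Proc ICML; 2011.
18. Foster D, Karloff H, Thaler J. Variable selection is hard. In: Proc COLT; 2015.
19. Lin H, Mirrokni V, Woodruff DP. The condition-number barrier in sparse least squares. arXiv:2608.02588. 2026.
20. Björklund A, Husfeldt T, Khanna S. Approximating longest directed paths and cycles. In: Proc ICALP; 2004.
21. Stoer M, Wagner F. A simple min-cut algorithm. J ACM. 1997;44(4):585–591.
22. Karger DR, Stein C. A new approach to the minimum cut problem. J ACM. 1996;43(4):601–640.
23. Nagamochi H, Nishimura K, Ibaraki T. Computing all small cuts in an undirected network. SIAM J Discrete Math. 1997;10(3):469–481.
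24. Gallo G, Grigoriadis MD, Tarjan RE. A fast parametric maximum flow algorithm and applications. SIAM J Comput. 1989;18(1):30–55.
25. Moon JW, Moser L. On cliques in graphs. Israel J Math. 1965;3:23–28.
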